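# How Fast May Follow the Regularized Leader Forget? A Phase Transition in the Decaying Proximal

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the Regularized Leader with Decaying Proximal (FTRL-DP) adapts to concept drift by discounting its proximal terms at a rate $\gamma$. Its existing analysis assumes that the weights stay bounded. We ask whether they do when the data do not drift at all. For logistic regression on non-separable i.i.d. data, without $L_1$ or $L_2$ penalties and under mild regularity conditions, the answer is no for every $\gamma<1$. There is also a phase transition whose location does not depend on the step size. When $\gamma$ is too small, the cumulative loss over $T$ rounds is almost surely $T^{2+o(1)}$. With one feature, we find the critical rate and all growth exponents for every data distribution. In each higher dimension, we find the exact critical rate for spherical features with linear label probabilities. For a noisy halfspace in dimension $d\ge4$ with noise level $\nu$, the memory $\gamma/(1-\gamma)$ needed for stability has order $d/\sqrt\nu$. Cleaner labels therefore require a longer memory.

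**Keywords:** Decaying Rate, Follow the Regularized Leader, Label Noise, Momentum, Phase Transition

## 1. Introduction

A learner that faces concept drift has to forget. It also has to behave well between drifts, when forgetting only exposes it to noise. This conflict is known as the stability-plasticity dilemma, and it is usually treated as a gradual trade-off.

Huynh et al. (2018) address the dilemma with FTRL-DP, which discounts past proximal terms while keeping all past gradients. Their adaptive version, FTRL-ADP, tunes the decaying rate online. Their analysis leaves two gaps.

The first gap is that their regret bound assumes bounded weights, although the algorithm is unconstrained. For a fixed rate, the bound also grows like $\gamma^{-T}$. The second gap concerns noise. FTRL-ADP raises the decaying rate with the error rate, on the informal ground that noisier data call for a longer memory.

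In this paper, we ask how much memory FTRL-DP needs to keep its weights under control on a stationary stream. We make three contributions:

- We prove that there is an explosive phase and a stable phase. Even in the stable phase, the largest weight grows like a power of $T$ (Section 4.1).
- We compute the critical rate exactly for all one-feature problems and for a family of problems in every dimension (Section 4.2).
- For noisy halfspaces, we determine the critical memory up to absolute constants. It is $d/\sqrt\nu$, which increases as the noise decreases (Section 4.3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

Two lines of work are relevant. The first concerns online learning and momentum. The second concerns heavy tails and critical random processes.

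### 2.1. Online Learning and Momentum

FTRL-DP descends from FTRL-Proximal (McMahan et al., 2013) and its time-decaying variant (Tan et al., 2016). We show below that it is a momentum method with momentum coefficient exactly one. Its only damping is the gradient-difference term known as Hessian-driven damping (Alvarez et al., 2002; Shi et al., 2022).

The closest result is by Varre & Flammarion (2022), who build on Jain et al. (2018). They study least squares with an accelerated method that, after rescaling, has the form of our Equation 3. In our terms, they prove convergence when the step size is small and the memory is at least twice the statistical condition number. That number is at least $d$, and for one-hot features it is the reciprocal of the smallest frequency. Their condition is sufficient and does not involve label noise.

Chen et al. (2026) accelerate generalized linear prediction for losses with a finite condition number. Wu (2026) gives stability regions for stochastic Nesterov acceleration, including logistic regression with a ridge penalty. Everett & Paquette (2026) analyze heavy-ball momentum with coefficient below one. For logistic regression with a rare class, their high-dimensional limit is stable at every noise temperature. None of these results covers the undamped logistic recursion studied here.

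### 2.2. Heavy Tails and Critical Processes

Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) derive power laws in stochastic optimization from multiplicative noise, with exponents that depend on the step size. Our power laws arise with bounded gradients, and the exponents that we compute do not depend on the step size.

Our use of powers of a Lyapunov function goes back to Lamperti (1963). Hryniv et al. (2013) obtain almost-sure growth exponents for processes of this type. Hairer (2009) finds a transition of the same kind for two coupled oscillators, by averaging the energy over the fast motion. We follow that strategy. The correction that we add to the energy is the usual one from geometric integration (Hairer et al., 2006).

Two further ingredients are needed here. One controls the discretization error at the tip of a cone-shaped potential. The other uses angular momentum to capture the dependence on label noise.

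## 3. Problem Setting

The examples $(x_t,y_t)\in\mathbb R^d\times\{0,1\}$ are i.i.d. with Euclidean norm $|x_t|\le1$. Put $z_t=(2y_t-1)x_t$. The loss, gradient and risk are
$$l_t(w)=\ln(1+e^{-w\cdot z_t}),\qquad g_t=\nabla l_t(w_t),\qquad f(w)=\mathbb E\,l_1(w).$$
FTRL-DP starts from $w_1=0$ and plays
$$w_{t+1}=\operatorname*{argmin}_w\Big\{g_{1:t}\cdot w+\frac{\lambda_p}{2}\sum_{s=1}^t\gamma^{t-s}|w-w_s|^2\Big\},\tag{1}$$
where $g_{1:t}=g_1+\dots+g_t$, $0<\gamma<1$ and $\lambda_p>0$. As in the regret theorem of Huynh et al. (2018), the $L_1$ and $L_2$ penalties are zero. The coefficient $\lambda_p$ is an inverse step size. We call
$$\mu=\gamma/(1-\gamma)$$
the *memory*. It is the limiting mean age of the proximal terms.

We make three assumptions.

- **(A1)** $\mathbb P(u\cdot z<0)>0$ for every unit vector $u$. That is, the data are not separable.
- **(A2)** $\mathbb P(u\cdot x=0,\ x\ne0)=0$ for every unit vector $u$.
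- **(A3)** $|w|^{k-1}\|\nabla^kf(w)\|$ is bounded for $k=2,3$.

Assumptions (A2) and (A3) concern only the features. They always hold if $d=1$ or if $x$ is rotation invariant. Indeed, in both cases
$$f(w)=\mathbb E\,\psi(|w|X)-\tfrac12w\cdot\mathbb Ez,\qquad\psi(s)=\ln(2\cosh(s/2)),\tag{2}$$
where $X$ is one coordinate of $x$, and $|s|^{k-1}|\psi^{(k)}(s)|$ is bounded for $k=1,2,3$. Both assumptions are preserved by invertible linear maps.

Write $L_T=\sum_{t\le T}l_t(w_t)$ and $M_T=\max_{t\le T}|w_t|$. The regret lies between $L_T-T\ln2$ and $L_T$. We distinguish two behaviors:

- The algorithm is **stable** if $\sup_T\frac1T\sum_{t\le T}\mathbb E|w_t|^s<\infty$ for some $s>0$.
- The algorithm is **explosive** if almost surely $M_T=T^{1+o(1)}$ and $L_T=T^{2+o(1)}$.

## 4. Methodology

### 4.1. FTRL-DP as an Oscillator

Take the first-order condition of Equation 1 and subtract $\gamma$ times the condition from the previous round. This gives
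$$\lambda_p\frac{1-\gamma^t}{1-\gamma}(w_{t+1}-w_t)=-g_t-(1-\gamma)g_{1:t-1}.$$
Put $\theta=(1-\gamma)^2/\lambda_p$, $q_t=w_t/\theta$ and $p_t=-g_{1:t-1}$. Then
$$q_{t+1}=q_t+p_t-(1+\mu)g_t+e_t,\qquad p_{t+1}=p_t-g_t,\tag{3}$$
where $|e_t|=O(t\gamma^t)$. This describes a particle with position $q$, momentum $p$ and energy
$$H=U(q)+\tfrac12|p|^2,\qquad U(q)=f(\theta q)/\theta .$$
Far from the origin, $U$ approaches a cone that does not depend on $\theta$. On this cone, gradient noise adds energy at a bounded rate, and damping removes it at a bounded rate proportional to $\mu$. Theorem 1 shows that either effect can win.

**Theorem 1.** *Assume (A1)–(A3). There is $k\in(0,1]$, depending only on the data distribution, such that the following holds for every $\lambda_p$. If $\mu\le k/2$, FTRL-DP is explosive. If $\mu>1/k$, it is stable and $\mathbb EL_T=O(T)$. For every $\mu$, almost surely*
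$$T^{\min\{1,\,k/(2\mu)\}-o(1)}\le M_T\le T^{1/(2k\mu)+o(1)}.$$

The proof is in Appendix A. In particular, the weights are almost surely unbounded for every fixed $\gamma<1$.

### 4.2. Critical Decaying Rate

With one feature, the exponents can be computed exactly. Let $z^\pm=\max(\pm z,0)$ and $m_\pm=\mathbb Ez^\pm$, and define
$$\kappa=\frac{m_+m_-(m_++m_-)}{m_+\operatorname{Var}z^-+m_-\operatorname{Var}z^+},\qquad a_*=3\kappa\mu-\frac12 .$$

**Theorem 2.** *Let $d=1$, assume (A1), and let $\lambda_p$ be arbitrary. If $a_*\le1$, FTRL-DP is explosive. If $a_*>1$, it is stable, and almost surely*
$$M_T=T^{1/a_*+o(1)},\qquad L_T=T^{\max\{1,\,2/a_*\}+o(1)}.$$
*In the latter case, $\frac1T\sum_{t\le T}\mathbb E|w_t|^s$ is bounded for $0<s<a_*-1$ and unbounded for $s>a_*-1$.*

Now let $x$ be uniform on the unit sphere, and put
$$b=\tfrac12\mathbb E|X|=\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)},\qquad\frac1{2\pi d}\le b^2\le\frac1{4d}.\tag{4}$$

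**Theorem 3.** *Let $x$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. Let $\mathbb P(y=1\mid x)=(1+\alpha\cdot x)/2$ with $|\alpha|\le1$. Define $\gamma_c$ by*
$$\frac{1+\gamma_c}{1-\gamma_c}=\frac{2d\,(d-|\alpha|^2)}{4d^2b^2-|\alpha|^2}.\tag{5}$$
*For every $\lambda_p$, FTRL-DP is explosive if $\gamma\le\gamma_c$ and stable if $\gamma>\gamma_c$.*

Both theorems are proved in Appendix A. As $d\to\infty$, Equation 5 gives $1-\gamma_c\sim2/(\pi d)$.

### 4.3. Noise Level

Keep $x$ uniform on the sphere, fix a unit vector $u_*$, and let $X=u_*\cdot x$. The label is $\mathbb 1\{X>0\}$, flipped with probability $\omega(X)\le1/2$. This covers random classification noise as well as logistic and probit models. We measure the noise by
$$\nu=\frac{\mathbb E[\,|X|\,\omega(X)]}{\mathbb E|X|},$$
which is the flip probability when $\omega$ is constant.

**Theorem 4.** *Let $d\ge4$ and $\nu>0$, and let $\lambda_p$ be arbitrary.*

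1. *If $\mu\le d/(80\sqrt\nu)$, FTRL-DP is explosive.*
2. *If $\mu\ge12\,d/\sqrt\nu$, FTRL-DP is stable and $\mathbb EL_T=O(T)$.*

The proof is in Appendix B. Thus every fixed decaying rate is explosive once the noise is positive and small enough.

The following intuition is not used in the proof. When the weight vector is long, its direction jitters around $u_*$ by an angle of order $d/\mu$, whatever its length. This jitter pushes the vector outward along $u_*$ with a force proportional to the squared angle. Only the flipped labels pull it back, with a force proportional to $\nu$. The two forces balance when $\mu$ is of order $d/\sqrt\nu$.

## 5. Examples

All values in this section are computed from the theorems. We report no simulations.

### 5.1. Three Streams

**A feature of constant size.** If $d=1$ and $|x|=1$, then $\kappa=1$ for every non-separable label distribution. Almost surely,
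$$\frac{\ln L_T}{\ln T}\longrightarrow\begin{cases}2,&\gamma\le1/3,\\[2pt]\dfrac{4(1-\gamma)}{7\gamma-1},&1/3\le\gamma\le5/11,\\[6pt]1,&\gamma\ge5/11.\end{cases}$$

**A categorical variable.** Let $x$ be a one-hot vector, with both labels possible at every level. Each coordinate then runs its own copy of the one-feature algorithm, and $L_T$ equals the sum of their losses up to $O(T)$. A level of frequency $\varrho$ has $\kappa=\varrho/(2-\varrho)$. Hence FTRL-DP is explosive exactly when
$$\gamma\le\frac{2-\varrho_{\min}}{2+\varrho_{\min}}.$$
At $\gamma=0.9$, this includes every variable with ten or more levels.

**Uninformative labels.** In Theorem 3 with $\alpha=0$ and $d=3$, we get $\gamma_c=7/9$. The rate $\gamma=0.9$ is stable for $d\le6$ and explosive for $d\ge7$.

### 5.2. Discussion

Our results concern the logistic loss, a fixed rate and zero penalties. The experiments of Huynh et al. (2018) measure classification error and use positive penalties, so there is no conflict with them.

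The results still limit what can be proved with penalties. For fixed $T$, $\mathbb EL_T$ is continuous in the penalty coefficients. In the explosive phase, therefore, no bound $\mathbb EL_T\le CT$ can hold uniformly over small penalties.

Theorem 4 also bears on the design of adaptive rules. A low error rate does not make it safe to shorten the memory.

## 6. Conclusion and Future Work

We have shown that the stability side of the dilemma in FTRL-DP has a threshold, which tuning the step size cannot remove. We have located it exactly in two families of problems, and up to constants for noisy halfspaces.

Two directions remain open. The first is to find the sharp constant in Theorem 4 and to treat $d=2,3$. The second is to extend the analysis to positive penalties and to the time-varying rate of FTRL-ADP.

## Appendix A. Proofs of Theorems 1, 2 and 3

### A.1. Notation

Positive constants $c,C$ may depend on the data distribution, $\gamma$ and $\lambda_p$. Let $F=\nabla U$, $F_t=F(q_t)$ and $\xi_t=g_t-F_t$. The $\xi_t$ are bounded martingale differences, with conditional covariance denoted by $\Sigma(q_t)$. Define
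$$U_\infty(q)=\mathbb E(q\cdot z)^-,\qquad F_\infty(q)=-\mathbb E[z\mathbb 1_{q\cdot z<0}],\qquad\Sigma_\infty(q)=\operatorname{Cov}(z\mathbb 1_{q\cdot z<0}).$$
We use three elementary facts.

- $U-U_\infty$ is bounded, and $c|q|\le U_\infty(q)=q\cdot F_\infty(q)\le|q|$ by (A1). Thus $H\asymp1+|q|+|p|^2$.
- By (A2) and dominated convergence, $F_\infty=\nabla U_\infty$ and $\Sigma_\infty$ are continuous away from $0$. Moreover, $F-F_\infty\to0$ and $\Sigma-\Sigma_\infty\to0$ as $|q|\to\infty$.
- $\Sigma_\infty\succeq cI$ away from $0$. Indeed, for each unit $u$, the variable $(u\cdot z)\mathbb 1_{q\cdot z<0}$ is zero with positive probability and nonzero with positive probability.

Since $H_t\le Ct^2$, the terms $e_t$ after a round of energy $h$ sum to $O(e^{-c\sqrt h})$. We omit them from estimates in which $h\to\infty$.

A *block* starts at a stopping time. We condition on the past and relabel this time as $0$. Put $h=H_0$ and $n=\lfloor h^{2/3}\rfloor$. The block ends at
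$$\tau=\min\{n,\ \inf\{t:|H_t-h|>h^{8/9}\}\}.$$
One round changes $H$ by $O(\sqrt H)$, so $H_t=h(1+o(1))$ for all $t\le\tau$.

Every sequence of blocks with $h\to\infty$ has a subsequence along which the measures
$$\frac1n\,\mathbb E\sum_{t<\tau}\delta_{(q_t/h,\ p_t/\sqrt h)}$$
converge weakly. We call the limit a *limit law* and write $\langle\cdot\rangle$ for its averages. Define
$$\Lambda(a)=\tfrac12\langle\operatorname{tr}\Sigma_\infty\rangle-\mu\langle|F_\infty|^2\rangle+\tfrac{a-1}2\langle p^\top\Sigma_\infty p\rangle .$$

Let $V\asymp H$ be a function of the state and let $a\ge1$. We call $V^a$ *rising* if $\mathbb EV_\tau^a-V_0^a\ge cnh^{a-1}$ for all blocks with $h$ large. We call it *falling* if this difference is at most $-cnh^{a-1}$.

By Lemma 7 and a subsequence argument, $H^a$ is rising if $\Lambda(a)>0$ for every limit law, and falling if $\Lambda(a)<0$ for every limit law. Lemma 8 converts these properties into growth rates. It therefore suffices to determine the sign of $\Lambda$.

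### A.2. Proofs of the Theorems

Applying Lemma 7(a) to the coordinates of $p$ and to $q\cdot p$ gives
$$\langle F_\infty\rangle=0,\qquad\langle|p|^2\rangle=\langle U_\infty\rangle=\tfrac23.\tag{A.1}$$

**Proof of Theorem 1.** All three averages in $\Lambda$ lie in $[k,1]$, for some $k>0$ that depends only on the data distribution. Hence
$$ka/2-\mu\le\Lambda(a)\le a/2-k\mu\qquad(a\ge1).$$
So $H^a$ is rising for $a>2\mu/k$ and falling for $a<2k\mu$. Apply Lemma 8. ∎

**Proof of Theorem 2.** The pair $(F_\infty,\Sigma_\infty)$ equals $(m_-,\operatorname{Var}z^-)$ for $q>0$ and $(-m_+,\operatorname{Var}z^+)$ for $q<0$. By (A.1), the set $\{q>0\}$ has mass $m_+/(m_++m_-)$. It follows that $\langle F_\infty^2\rangle=m_+m_-=\kappa\langle\Sigma_\infty\rangle$.

The test function $p^3$ gives $\langle p^2F_\infty\rangle=0$. So weighting by $p^2$ does not change the proportions of the two half-lines, and $\langle p^2\Sigma_\infty\rangle=\frac23\langle\Sigma_\infty\rangle$. Therefore
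$$\Lambda(a)=\tfrac13\langle\Sigma_\infty\rangle(a-a_*).$$
Apply Lemma 8 with $a$ tending to $\max(1,a_*)$. The unboundedness of the moments follows from Lemma 8(c) and Fatou's lemma. ∎

**Proof of Theorem 3.** Put $m=\mathbb Ez/2$ and $\operatorname{err}(q)=\mathbb P(q\cdot z<0)$. For spherical features and arbitrary labels,
$$F_\infty=b\,q/|q|-m,\qquad\operatorname{tr}\Sigma_\infty=\operatorname{err}-|F_\infty|^2.$$
Thus (A.1) gives
$$\langle q/|q|\rangle=m/b,\qquad\langle|F_\infty|^2\rangle=b^2-|m|^2.\tag{A.2}$$
For the labels of Theorem 3, $m=\alpha/(2d)$ and $\operatorname{err}(q)=\frac12-b\,\alpha\cdot q/|q|>0$. Hence
$$2\Lambda(1)=\frac12-\frac{|\alpha|^2}{2d}-\frac{1+\gamma}{1-\gamma}\Big(b^2-\frac{|\alpha|^2}{4d^2}\Big)$$
for every limit law. If $\gamma\le\gamma_c$, this is nonnegative, so $\Lambda(a)>0$ for every $a>1$. If $\gamma>\gamma_c$, it is negative, so some fixed $a>1$ has $\Lambda(a)<0$ for every limit law. Apply Lemma 8. ∎

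### A.3. Lemmas

Let $D_t=q_{t+1}-q_t$. Define the trapezoid error
$$\mathcal E(q,D)=U(q+D)-U(q)-\tfrac12\big(F(q)+F(q+D)\big)\cdot D,\qquad\mathcal E_t=\mathcal E(q_t,D_t).$$
Put $\tilde H_t=H_t-\frac12p_t\cdot F_t$. Expanding Equation 3 gives
$$\tilde H_{t+1}-\tilde H_t=-p_t\cdot\xi_t+\tfrac12|g_t|^2-(\mu+\tfrac12)g_t\cdot F_t+\mathcal E_t-\tfrac\mu2g_t\cdot(F_{t+1}-F_t)+O(|e_t|).\tag{A.3}$$
Assumption (A3) and the bound $|F|\le1$ imply
$$|F(q')-F(q)|\le C\min\Big(1,\frac{|q'-q|}{|q|}\Big),\qquad|\mathcal E(q,D)|\le C\min\Big(|D|,\frac{|D|^3}{|q|^2}\Big).\tag{A.4}$$

**Lemma 5.** *The following hold, with $h$ large in (b) and (c).*

*(a) For all $s<t$, $\big|H_t-H_s+\sum_{s\le i<t}p_i\cdot\xi_i\big|\le C(t-s+|p_s|)$.*

*(b) Fix $0<\varepsilon\le1/3$ and start from energy $h$. With probability at least $1-2\exp(-ch^{\varepsilon/3})$, we have $|H_t-h|\le h^{1-\varepsilon/3}$ for the next $h^{1-\varepsilon}$ rounds. In particular, $\mathbb P(\tau=n)\to1$.*

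*(c) Let $n'\ge\sqrt h$. Among at most $n'$ consecutive rounds with $H_t\in[h/2,2h]$, at most $Cn'(R+\sqrt h)/h$ have $|q_t|\le R$.*

*Proof.* (a) Convexity gives $|\mathcal E_i|\le\frac12(F_{i+1}-F_i)\cdot D_i$. Sum by parts, using $|F_i|\le1$ and $|D_i-D_{i-1}|\le C$. This yields $\sum|\mathcal E_i|\le C(t-s+|p_s|)$. Now sum (A.3).

(b) Stop at the first violation. Until then, the martingale in (a) has increments $O(\sqrt h)$, and the remainder is $o(h^{1-\varepsilon/3})$. Apply Azuma's inequality.

(c) We may assume $R\le h/8$. Split the rounds into windows of length $\lfloor0.1\sqrt h\rfloor$. If $|q_t|\le R$ in some window, then $|p_t|\ge0.8\sqrt h$. Throughout that window, the component of $q$ along $p_t$ increases by at least $\sqrt h/2$ per round. So the window contains at most $1+4R/\sqrt h$ rounds with $|q|\le R$. ∎

The errors $\mathcal E_t$ can have total absolute value of order $n$, which is the order of the drift we need to compute. The next lemma shows that they cancel in expectation.

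**Lemma 6.** *Uniformly over blocks, $\mathbb E\sum_{t<\tau}\mathcal E_t=o(n)$ as $h\to\infty$.*

*Proof.* Fix $A\ge1$. Put $R=Ah^{5/6}$ and $N=\lceil3R/\sqrt h\rceil$. By (A.4), a round with $|q_t|>R$ has $\mathcal E_t=O(h^{-1/6})$, so such rounds are negligible.

A *passage* starts at each round $t<\tau$ that has $|q_t|\le R$ and belongs to no earlier passage. It lasts $N$ rounds. At its start, $|p_t|\sim\sqrt{2h}$. For the next $0.1\sqrt h$ rounds, the component of $q$ along $p_t$ therefore increases by at least $\sqrt h$ per round. This has three consequences, with constants independent of $A$:

- There are at most $Cn/\sqrt h$ passages.
- Each passage ends outside the ball of radius $R$. So each starts with $|q|\sim R$, unless it starts at time $0$.
- By (A.4), for every $K\ge0$, the sum over one passage satisfies
$$\sum_{j:\,|q_j|\ge K\sqrt h}|\mathcal E_j|\le\frac{C\sqrt h}{1+K}.\tag{A.5}$$

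Discarding a passage at time $0$, and completing one that runs past $\tau$, changes the total by $O(\sqrt h)=o(n)$. Passages start at stopping times. It therefore suffices to prove the following for one passage, relabeled to start at $0$ with $|q_0|\sim R$:
$$\limsup_{h\to\infty}\ h^{-1/2}\Big|\mathbb E\sum_{j<N}\mathcal E_j\Big|\le CA^{-3/2}.\tag{A.6}$$
The lemma then follows by letting $A\to\infty$.

*Step 1: linearization.* Let $\bar q_j$ be the trajectory from the same state with $g_j$ replaced by $F(\bar q_j)$. Let $j_*$ minimize $|\bar q_j|$ over $0\le j\le N$. Then $|\bar q_j|\ge\frac12\sqrt h\,|j-j_*|$. Equation 3 gives
$$q_j-\bar q_j=W_j-\sum_{i<j}(j-i+\mu)\big(F(q_i)-F(\bar q_i)\big),\qquad W_j=-\sum_{i<j}(j-i+\mu)\xi_i.\tag{A.7}$$
Put $\Delta=\max_{j\le N}|q_j-\bar q_j|$. By (A.4), the sum involving $F$ is at most
$$CN(1+\Delta h^{-1/2}\ln h)=o(\sqrt h)+o(\Delta).$$
Doob's inequality for the partial sums of $\xi_i$ gives $\max_j|W_j|=O_P(N^{3/2})=O_P(\sqrt h)$. Hence $q_j=\bar q_j+W_j+o_P(\sqrt h)$, uniformly in $j$.

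If $|\bar q_{j_*}|/\sqrt h\to\infty$, then (A.5) proves (A.6). Passing to a subsequence, we may otherwise assume that $\bar q_{j_*}/\sqrt h\to y$ and $p_0/\sqrt h\to v$, where $|v|=\sqrt2$.

*Step 2: the arrival point is spread out.* Both trajectories equal $q_0+jp_0+O(N^2)$. Thus $q_j=(j-j_*)p_0+O(h^{2/3})$. It follows that $j_*\sim Ah^{1/3}/\sqrt2$, and that $\Sigma(q_j)\to\Sigma_\infty(-v)$ uniformly for $j\le j_*-h^{1/4}$. The summands of $W_{j_*}/\sqrt h$ are uniformly $o(1)$. The martingale central limit theorem therefore gives
$$q_{j_*}/\sqrt h\ \Rightarrow\ Z\sim\mathcal N\Big(y,\ \frac{A^3}{6\sqrt2}\,\Sigma_\infty(-v)\Big).$$

*Step 3: cancellation.* Let $\mathcal E_\infty$ be the trapezoid error of $U_\infty$. For $y'\notin\mathbb Zv$, put
$$\Phi(y')=\sum_{i\in\mathbb Z}\mathcal E_\infty(y'+iv,\,v).$$
This function is bounded by (A.4). For each fixed $i$, we have $(q_{j_*+i}-q_{j_*})/\sqrt h\to iv$, and (A.5) controls the remaining terms. Hence $h^{-1/2}\mathbb E\sum_j\mathcal E_j\to\mathbb E\Phi(Z)$.

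The function $\varphi(s)=U_\infty(y'+sv)$ is convex and Lipschitz, so $\varphi''$ is a finite measure. For almost every $s$,
$$\mathcal E_\infty(y'+sv,v)=\int_{(s,s+1)}\big(s+\tfrac12-t\big)\,\varphi''(dt).$$
By Fubini's theorem, its integral over $s\in\mathbb R$ is zero. Equivalently, $\int_0^1\Phi(y'+sv)\,ds=0$.

For $0\le s\le1$, the laws of $Z$ and $Z+sv$ differ by at most $CA^{-3/2}$ in total variation. Averaging over $s$ gives $|\mathbb E\Phi(Z)|\le CA^{-3/2}$, which is (A.6). ∎

**Lemma 7.** *Every limit law is a probability measure on $\{U_\infty+|p|^2/2=1\}$ and gives no mass to $\{q=0\}$. Moreover:*

*(a) $\langle p\cdot\nabla_q\phi\rangle=\langle F_\infty\cdot\nabla_p\phi\rangle$ for every $\phi$ that is $C^2$ near its support.*

*(b) Along the defining sequence of blocks, $(\mathbb EH_\tau^a-h^a)/(a\,n\,h^{a-1})\to\Lambda(a)$.*

*Proof.* The first statement follows from Lemma 5(b,c). In particular, block averages involving $F$ and $\Sigma$ converge to the corresponding averages of $F_\infty$ and $\Sigma_\infty$.

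(a) After a cutoff, we may assume that $\phi$ is $C^2$ everywhere. The conditional mean increment of $\phi(q_t/h,p_t/\sqrt h)$ is
$$h^{-1/2}\big(h^{-1/2}p_t\cdot\nabla_q\phi-F_t\cdot\nabla_p\phi\big)+O(1/h).$$
The expected sum of these increments is $O(1)$. Multiply by $\sqrt h/n\to0$.

(b) By (A.4) and Lemma 5(c) with $R=h^{3/4}$, we have $\sum_{t<\tau}|F_{t+1}-F_t|=o(n)$. Also $\tilde H-H=O(\sqrt h)=o(n)$. So (A.3) and Lemma 6 give
$$\mathbb E(H_\tau-h)=\mathbb E\sum_{t<\tau}\big(\tfrac12\operatorname{tr}\Sigma(q_t)-\mu|F_t|^2\big)+o(n).$$
Lemma 5(a) and $n=o(h)$ give
$$\mathbb E(H_\tau-h)^2=\mathbb E\sum_{t<\tau}p_t^\top\Sigma(q_t)p_t+o(nh).$$
Since $H_\tau-h=o(h)$ on every path, a second-order Taylor expansion of $H_\tau^a$ finishes the proof. ∎

**Lemma 8.** *The pathwise statements below hold almost surely as $T\to\infty$.*

*(a) Always $M_T\le T^{1+o(1)}$ and $cT\le L_T\le T^{2+o(1)}$.*

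*(b) If $H^a$ is falling and $a>1$, then $\sum_{t\le T}\mathbb EH_t^{a-1}=O(T)$, $M_T\le T^{1/a+o(1)}$ and $L_T\le T^{\max\{1,2/a\}+o(1)}$. If $a\ge2$, then also $\mathbb EL_T=O(T)$.*

*(c) If $V\asymp H$, $a\ge1$ and $V^a$ is rising, then $M_T\ge T^{1/a-o(1)}$ and $L_T\ge T^{2/a-o(1)}$. Moreover, $\sum_{t\le T}|w_t|^s\ge T^{(1+s)/a-o(1)}$ for each $s>0$.*

*Proof.* Note that $|w_t|+l_t(w_t)\le CH_t$.

(a) By Lemma 5(a), for $t\le T$ the energy is dominated by the nonnegative martingale $H_1+CT-\sum_{i<t}p_i\cdot\xi_i$. Hence $\mathbb P(\max_{t\le T}H_t\ge y)\le CT/y$. Borel–Cantelli along dyadic $T$ gives the upper bounds. By (A1), each round has loss at least $\ln2$ with conditional probability at least $c$. This gives the lower bound.

For (b) and (c), we divide time into *periods*. Fix a large $h_0$. Choose $h_1>h_0$ so that $\inf_{H\ge h_1}V^a\ge1+\sup_{H<h_0}V^a$, with $V=H$ in (b). A period that starts with $H\ge h_0$ is a block. Any other period lasts until $H\ge h_1$.

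Periods of the second kind end at bounded energy and have bounded conditional expected length. To see the latter, choose a unit $u$ and $\delta>0$ with $\mathbb P(u\cdot z\ge\delta)\ge\delta$. While $H<h_1$, each such example increases $u\cdot p$ by a fixed positive amount. A run of bounded length therefore ends the period.

(b) Over any period, the conditional mean increase of $H^a$ is at most $C-c\,\mathbb E\sum H_t^{a-1}$, where the sum is over that period. The first $T$ periods cover the first $T$ rounds, which proves the moment bound. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\max_{t\le T}H_t\ge y)\le CT/y^a$. By Markov's inequality and Borel–Cantelli,
$$\max_{t\le T}H_t\le T^{1/a+o(1)},\qquad\sum_{t\le T}H_t^{a-1}\le T^{1+o(1)}.$$
For $a<2$, use $\sum H_t\le(\max H_t)^{2-a}\sum H_t^{a-1}$. For $a\ge2$, use $H\le CH^{a-1}$.

(c) Over any period, the conditional mean increase of $V^a$ is at least $c$ times the expected length. For large $y$, let $\sigma_y$ be the first end of a period at which $H\ge y$. Then $H_{\sigma_y}\le2y$, so optional stopping gives $\mathbb E\sigma_y\le Cy^a$.

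Fix $0<\varepsilon\le1/3$. Almost surely, $\sigma_y\le y^{a+\varepsilon}$ for all large dyadic $y$. By Lemma 5(b,c) and Borel–Cantelli, the following $y^{1-\varepsilon}$ rounds have $H_t\asymp y$, and at least half of them have $|w_t|\ge cy$.

The losses in these rounds are $O(y)$ and have conditional means $f(w_t)\ge c|w_t|$. By Azuma's inequality, they sum to at least $cy^{2-\varepsilon}$, apart from a summable failure probability. Take the largest dyadic $y$ with $2y^{a+\varepsilon}\le T$, and then let $\varepsilon\to0$. ∎

## Appendix B. Proof of Theorem 4

Put $\beta=1-2\nu$ and $\chi=1-\beta^2$, so that $2\nu\le\chi\le4\nu$. Let $r=|q|$, and let $\vartheta$ be the angle between $q$ and $u_*$. We have $\mathbb Ez/2=\beta b\,u_*$, so
$$U_\infty=b\,r\,(1-\beta\cos\vartheta).$$
This is positive for $q\neq0$, so (A1) holds. By (A.2), every limit law satisfies
$$\langle\cos\vartheta\rangle=\beta,\qquad\langle\sin^2\vartheta\rangle\le\chi,\qquad\langle U_\infty/r\rangle=b\chi,\qquad\langle|F_\infty|^2\rangle=b^2\chi.\tag{B.1}$$

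### B.1. The Stable Phase

We have $\operatorname{err}(q)\le\mathbb E\,\omega(X)+\vartheta/\pi$. The density of $X$ is at most $(d-1)b\le\sqrt d/2$. Splitting at $|X|=\sqrt{\nu/d}$ therefore gives $\mathbb E\,\omega(X)\le\frac32\sqrt\nu$. By (B.1) and Jensen's inequality,
$$\langle\vartheta/\pi\rangle\le\langle\sin(\vartheta/2)\rangle\le\sqrt\nu.$$
Since $|p|^2\le2$ and $\operatorname{tr}\Sigma_\infty\le\operatorname{err}$, Equation 4 gives
$$\Lambda(2)\le\tfrac32\langle\operatorname{err}\rangle-\mu b^2\chi\le\tfrac{15}4\sqrt\nu-\frac{\mu\nu}{\pi d}.$$
This is negative when $\mu\ge12d/\sqrt\nu$. Apply Lemma 8(b) with $a=2$.

### B.2. The Explosive Phase

Let $Q,P,G$ be the components of $q,p,g$ orthogonal to $u_*$. Put $\rho=|Q|=r\sin\vartheta$, and let $J=|Q\wedge P|$ be the angular momentum. We prove that
$$\mathbb EJ_\tau^{2/3}-J_0^{2/3}\ge cn\qquad\text{for all blocks with }h\text{ large}.\tag{B.2}$$
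This suffices. Indeed, $J^{2/3}\le CH$, and $\mathbb EH_\tau-h\ge-Cn$ by Lemma 5(a). So for small $\zeta>0$, the function $V=J^{2/3}+\zeta H\asymp H$ is rising. Lemma 8(a,c) with $a=1$ then proves explosion.

Let $\delta_t$ be the conditional mean increment of $J_t^{2/3}$. The left side of (B.2) equals $\mathbb E\sum_{t<\tau}\delta_t$.

**Step 1: one round.** Equation 3 gives
$$Q_{t+1}\wedge P_{t+1}=(Q-\mu P)\wedge(P-G).\tag{B.3}$$
Suppose $\rho>0$. Split $P$ and $G$ into scalar components $P_\parallel,G_\parallel$ along $Q$ and vector components $P_\perp,G_\perp$ orthogonal to $Q$. Then $J=\rho|P_\perp|$. Keeping only the terms of (B.3) that contain the direction of $Q$, we get
$$J_{t+1}\ge\big|(\rho-\mu G_\parallel)P_\perp-(\rho-\mu P_\parallel)G_\perp\big|.$$
Given $G_\parallel$ and $|G_\perp|$, the direction of $G_\perp$ is uniform in a space of dimension $k=d-2\ge2$.

On $\mathbb R^k$, the Laplacian of $|v|^{2/3}$ is $\frac23(k-\frac43)|v|^{-4/3}\ge\frac{2k}9|v|^{-4/3}$, also in the sense of distributions. The mean value inequality therefore gives, for a uniform unit vector $\Omega$ and $s>0$,
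$$\mathbb E|v+s\Omega|^{2/3}\ge|v|^{2/3}+\frac{s^2}{9(|v|+s)^{4/3}}.$$
We also have $|1-s|^{2/3}\ge1-\frac23s-Cs^2$ for all real $s$. Equation 2 gives $0\le\mathbb EG_\parallel\le b\rho/r$. Combining these facts,
$$\delta_t\ge I_t-\frac23\mu b\,\frac{J^{2/3}}r-C\frac{J^{2/3}}{\rho^2},\tag{B.4}$$
where $I_t\ge0$ is the expected gain from the mean value inequality.

For a fixed $\eta>0$, call a round *wide* if $\rho\ge\eta\sqrt h\,(1+|P|)$. In a wide round, both $\rho-\mu G_\parallel$ and $\rho-\mu P_\parallel$ equal $\rho(1+o(1))$. Hence
$$I_t\ge(1-o(1))\frac{\rho^2\sigma^2(q)}{9(J+\rho)^{4/3}},\qquad\sigma^2(q)=\mathbb E\big[|x_\perp|^2\mathbb 1_{q\cdot z<0}\big]\ge c,\tag{B.5}$$
where $x_\perp$ is the component of $x$ orthogonal to $u_*$ and $q$.

The signs of $q\cdot x$ and $X$ disagree with probability $\vartheta/\pi$, independently of $|x_\perp|$. For each such $x$, we have $q\cdot z<0$ with probability at least $1/2$. Thus
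$$\sigma^2(q)\ge\frac{d-2}{2d}\cdot\frac\vartheta\pi\ge\frac{\rho}{4\pi r}.\tag{B.6}$$

**Step 2: the negative terms total $O(n)$ on every path.** Call a round *exceptional* if $\rho^2\le|P|$. In such a round, we replace (B.4) by $\delta_t\ge-J^{2/3}\ge-|P|$.

Suppose that round $t$ is exceptional and $|P_t|$ exceeds a large constant. For $1\le j\le|P_t|/4$, Equation 3 gives $\rho_{t+j}\ge|P_t|/2$ and $|P_{t+j}|\le\frac54|P_t|$. These rounds are therefore not exceptional. So the exceptional rounds contribute $O(n+\sqrt h)=O(n)$ in total.

In the other rounds, $J\le\rho|P|$ and $|P|<\rho^2\le r^2$. Hence
$$J^{2/3}/\rho^2\le1,\qquad J^{2/3}/r\le C\min\{h^{1/4},(h/r)^{1/3}\}.$$
Apply Lemma 5(c) to $r\le\sqrt h$ and to the dyadic ranges between $\sqrt h$ and $Ch$. The resulting sum is $O(n)$.

**Step 3: two cases.** By (B.3), the increment of $Q\wedge P$ is $-Q\wedge G+\mu P\wedge G$. The first term is a martingale difference of size $O(h)$, because $\mathbb EG$ is parallel to $Q$. Thus
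$$\max_{t\le\tau}|J_t-J_0|=O_P(h\sqrt n+n\sqrt h)=o_P(h^{3/2}).\tag{B.7}$$
If (B.2) failed, there would be a sequence of blocks with $\limsup\frac1n\mathbb E\sum\delta_t\le0$. We could assume that it has a limit law and that $J_0/h^{3/2}\to\lambda\ge0$. We rule out $\lambda=0$ and $\lambda>0$ in turn.

**Step 4: the case $\lambda=0$.** We first show that, for some $\eta$, the expected number of wide rounds is at least $cn$.

By Lemma 5(b,c), there is $\eta_1>0$ such that, with probability tending to one, at least $n/4$ rounds $t\le n/2$ have $t<\tau$ and $r_t\ge\eta_1h$. Condition on the past at one such round and relabel it as $0$. Put
$$k_0=\lfloor\varepsilon\sqrt h\rfloor,\qquad B=\rho_0+k_0|P_0|+k_0^{3/2}.$$
For small $\varepsilon$, the next $2k_0$ rounds have $r\ge\eta_1h/2$. In these rounds the conditional mean of $G$ has norm at most $C\rho/h$. Consequently,
$$Q_j=Y_j+O\big(\varepsilon^2\max_{i\le2k_0}\rho_i\big),\qquad Y_j=Q_0+jP_0+W_j',$$
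where $W_j'$ is the component orthogonal to $u_*$ of the noise term $W_j$ in (A.7).

For one of $j=k_0$ and $j=2k_0$, we have $|Q_0+jP_0|\ge(\rho_0+k_0|P_0|)/5$. For this $j$, $\mathbb E|Y_j|^2\ge cB^2$ because $\Sigma\succeq cI$ in these rounds. Azuma's inequality gives $\mathbb E|Y_j|^4\le CB^4$. By the Paley–Zygmund inequality, $\mathbb P(|Y_j|\ge c_1B)\ge c_1$, with $c_1$ independent of $\varepsilon$.

By Doob's inequality, choose $K\ge1$ so that all partial sums of the $\xi_i$ up to time $2k_0$ have norm at most $K\sqrt{k_0}$, with probability at least $1-c_1/2$. Now fix $\varepsilon$ small. On the intersection of the two events,
$$\max_i\rho_i\le CKB,\qquad\rho_j\ge c_1B/2,\qquad1+|P_j|\le CKB/k_0.$$
So round $j$ is wide, for a fixed $\eta$, with probability at least $c_1/2$. Summing over the starting rounds counts each wide round at most twice. Since $\mathbb P(\tau=n)\to1$, this proves the claim.

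In a wide round, $J+\rho\le\rho(1+|P|)\le\rho^2/(\eta\sqrt h)$. So (B.5) gives
$$I_t\ge c\sqrt h\,(J+\rho)^{-1/3}.$$
By (B.7), $\max_{t\le\tau}(J_t+\rho_t)=o_P(h^{3/2})$. Together with Step 2, this shows that $\frac1n\mathbb E\sum\delta_t\to\infty$.

**Step 5: the case $\lambda>0$.** By (B.7), the limit law is supported on $\{J=\lambda\}$, where $\rho\ge\lambda/\sqrt2$. With probability tending to one, every round of the block has $\rho\ge ch$ and is wide for a suitable $\eta$. Step 2 controls the complementary event. So (B.4)–(B.6) give
$$\liminf\frac1n\mathbb E\sum_{t<\tau}\delta_t\ge\lambda^{2/3}\Big[\frac{\langle\rho^3/r\rangle}{36\pi\lambda^2}-\frac23\mu b\,\langle1/r\rangle\Big].\tag{B.8}$$
We bound the two averages by applying Lemma 7(a) to three test functions. All three are smooth near the support.

*First, take $\phi=p\cdot F_\infty$.* We have
$$p\cdot\nabla_q\phi=\frac br\Big(|p|^2-\frac{(p\cdot q)^2}{r^2}\Big)\ge\frac br|P_\perp|^2=\frac{b\lambda^2}{r\rho^2}.$$
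By (B.1), it follows that $\langle r^{-1}\rho^{-2}\rangle\le b\chi/\lambda^2$. The Cauchy–Schwarz inequality then gives
$$\langle r^{-3/2}\rangle\le\langle\rho^2/r^2\rangle^{1/2}\langle r^{-1}\rho^{-2}\rangle^{1/2}\le\sqrt b\,\chi/\lambda.$$

*Second, take $\phi=r^{-1/2}\,q\cdot p$.* Here $p\cdot\nabla_q\phi\ge\frac12r^{-1/2}|p|^2=r^{-1/2}(1-U_\infty)$, and $F_\infty\cdot\nabla_p\phi=r^{-1/2}U_\infty$. Since $U_\infty\le1$,
$$\langle r^{-1/2}\rangle\le2\langle U_\infty r^{-1/2}\rangle\le2\langle U_\infty/r\rangle^{1/2}=2\sqrt{b\chi}.$$
Combining the last two bounds,
$$\langle1/r\rangle\le\langle r^{-1/2}\rangle^{1/2}\langle r^{-3/2}\rangle^{1/2}\le\sqrt{2b/\lambda}\ \chi^{3/4}.\tag{B.9}$$

*Third, take $\phi=\rho\,Q\cdot P$.* Here $p\cdot\nabla_q\phi\ge\rho|P|^2\ge\lambda^2/\rho$, and $F_\infty\cdot\nabla_p\phi=b\rho^3/r$. Also $r\le2/(b\chi)$, because $U_\infty\le1$. The weighted arithmetic–geometric mean inequality gives
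$$\Big\langle\frac{\rho^3}r\Big\rangle\ge\Big\langle\frac14\,\frac{\rho^3}r+\frac34\,\frac{\lambda^2}{b\rho}\Big\rangle\ge\Big(\frac{\lambda^2}b\Big)^{3/4}\langle r^{-1/4}\rangle\ge2^{-1/4}\lambda^{3/2}b^{-1/2}\chi^{1/4}.\tag{B.10}$$

By (B.9) and (B.10), the right side of (B.8) is at least
$$\lambda^{1/6}b^{-1/2}\chi^{1/4}\Big[\frac{2^{-1/4}}{36\pi}-\frac{2\sqrt2}3\,\mu b^2\sqrt\chi\Big].$$
If $\mu\le d/(80\sqrt\nu)$, then Equation 4 gives $\mu b^2\sqrt\chi\le1/160$. The bracket is then greater than $0.0074-0.0059>0$. This proves (B.2) and completes the proof of Theorem 4. ∎
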